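\documentclass[final,1p]{elsarticle}
\usepackage{amssymb,amsmath}

\newcommand{\ve}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\rank}{rank}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newenvironment{proof}{\noindent{\bf Proof.}}{\hspace{\fill}$\Box$\medskip}

\begin{document}

\begin{frontmatter}

\title{Oscillations of singularly perturbed linear programs\\
and constrained Markov decision processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Avrachenkov, Filar, Gaitsgory and Stillman identified the limiting value of a singularly perturbed linear program under a first-order extended Slater condition. We ask how often the value can oscillate before it settles. Their hypotheses keep a certain primal--dual quantity bounded, and we normalize the bound to one. For matrix perturbations of large rank $\rho$, the worst-case number of oscillations of amplitude $\delta\le 1/20$, over programs of all sizes, then lies between $\delta^{-c\rho^{1/3}}$ and $\delta^{-C\sqrt{\rho}\log\rho}$. For small $\delta$, bounds of the same form hold for discounted constrained MDPs with $\rho$ states, arbitrarily many constraints and Slater margin $1/6$. Five states and one such constraint already allow arbitrarily large total variation.
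\end{abstract}

\end{frontmatter}

\section{Introduction}

Linear programs for long-run average, multi-chain Markov Decision Processes (MDPs), with and without side constraints, are due to Hordijk and Kallenberg \cite{HK79,HK84}; see Altman \cite{A99} for the discounted counterparts. Confirming a conjecture of Altman, Avrachenkov, Filar, Gaitsgory and Stillman \cite{AFGS16} obtained the unconstrained average program as a singular limit of the discounted one. Their tool, which builds on \cite{ABFG12}, is a convergence theorem for general perturbed linear programs that satisfy an extended Slater condition of order one.

That theorem concerns one program at a time. It cannot be given a uniform rate, since small transition probabilities can delay convergence for as long as one likes. In ergodic theory the same difficulty is met by bounding the number of oscillations instead; see Bishop \cite{B66} and Jones et al.\ \cite{JKRW98}. For MDPs, Lehrer, Solan and Solan \cite{LSS16} characterized the value as a function of the discount factor when the number of states is unrestricted, and Feinberg and He \cite{FH26} gave Lipschitz estimates. Vigeral \cite{V13} and Sorin and Vigeral \cite{SV15} constructed two-player games whose discounted values oscillate forever. We know of no published oscillation bounds in the setting of \cite{AFGS16}.

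In this note we show how far the theorem of \cite{AFGS16} can be made uniform. Once its hypotheses are quantified, the number of oscillations of amplitude $\delta$ is at most a power of $1/\delta$, whatever the size of the program. The exponent must grow at least like the cube root of the rank of the perturbation, and it grows at most like the square root times a logarithm. No bound survives if the dual solutions are allowed to grow faster than the first-order condition permits. The worst behavior already occurs in constrained MDPs. We do not close the gap between the cube root and the square root.

\section{Oscillations in the general perturbed linear programming problem}

For $\ve>0$, let $F^*(\ve)$ be the optimal value of
\begin{equation}\label{lp}
\max\{\ip{c(\ve)}{x}\ :\ A(\ve)x=b(\ve),\ x\ge0\},
\end{equation}
where $A(\ve)=A^{(0)}+\ve A^{(1)}\in\R^{m\times n}$, $b(\ve)=b^{(0)}+\ve b^{(1)}$ and $c(\ve)=c^{(0)}+\ve c^{(1)}$. The dual problem is to minimize $\ip{b(\ve)}{y}$ subject to $A(\ve)^Ty\ge c(\ve)$. Let $J_0$ be the set of indices $j$ such that $x_j>0$ for some $x$ that is feasible at $\ve=0$. In \cite{AFGS16}, $\lim_{\ve\downarrow0}F^*(\ve)$ is identified under the following hypotheses.

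\medskip
\noindent{\bf Assumption $(H_0^*)$:} {\it For small $\ve>0$, the optimal sets of \eqref{lp} are nonempty and uniformly bounded.}

\medskip
\noindent{\bf Assumption $(H_1)$:} {\it The rows of $A^{(0)}$ are linearly independent.}

\medskip
\noindent{\bf Condition ES-1:} {\it There are $\hat x^0$, feasible at $\ve=0$, and $\hat x^1$ such that $A^{(0)}\hat x^1+A^{(1)}\hat x^0=b^{(1)}$, $\hat x^0_j>0$ for $j\in J_0$, and $\hat x^1_j>0$ for $j\notin J_0$.}

\medskip
These hypotheses are unaffected by scaling the objective, so a uniform statement needs a quantitative version of them. The derivative of the Lagrangian with respect to $\ve$, familiar from marginal value formulas \cite{W63}, is
$$
\ell(x,y):=\ip{c^{(1)}}{x}+\ip{y}{b^{(1)}-A^{(1)}x}.
$$

\noindent{\bf Assumption $(H_\Lambda)$:} {\it There are primal and dual optimal solutions $x(\ve)$ and $y(\ve)$ such that}
\begin{equation}\label{HL}
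\ve\,|\ell(x(\ve'),y(\ve))|\le\Lambda\qquad\forall\,\ve,\ve'\in(0,\bar\ve].
\end{equation}

\begin{proposition}\label{P-hyp}
Assumptions $(H_0^*)$, $(H_1)$ and the ES-$1$ condition imply $(H_\Lambda)$ for some $\Lambda<\infty$ and $\bar\ve>0$.
\end{proposition}
\begin{proof}
Since $x(\ve)$ is bounded, it suffices to bound $\ve y(\ve)$. For small $\ve$, all entries of $\hat x=\hat x^0+\ve\hat x^1$ exceed a fixed positive multiple of $\ve$, and $A(\ve)\hat x=b(\ve)+O(\ve^2)$. By $(H_1)$, $A(\ve)$ has a uniformly bounded right inverse. Hence there is $a>0$ such that, for small $\ve$ and $\|w\|_\infty\le a\ve$, the system $A(\ve)x=b(\ve)-w$ has a uniformly bounded solution $x_w\ge0$. Dual feasibility gives $\ip{y(\ve)}{w}\le F^*(\ve)-\ip{c(\ve)}{x_w}$. Maximizing over $w$ shows that $a\ve\|y(\ve)\|_1$ is bounded.
\end{proof}

The left side of \eqref{HL} is invariant under rescaling of the parameter, so from now on $\bar\ve=1$.

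\begin{definition}
For $F:(0,1]\to\R$, let $\osc(F,\delta)$ be the supremum of all $M$ for which there are a level $a$ and $2M$ increasing points at which $F$ is alternately $\le a$ and $\ge a+\delta$, in either order. Let $W(\rho,\delta)$ be the supremum of $\osc(F^*,\delta)$ over all programs \eqref{lp}, with any $m$ and $n$, that satisfy $\rank A^{(1)}\le\rho$ and $(H_\Lambda)$ with $\Lambda=1$.
\end{definition}

For general $\Lambda$, scaling the objective gives $\osc(F^*,\delta)\le W(\rho,\delta/\Lambda)$. Below, $c$ and $C$ denote positive absolute constants that may change from line to line, and ``large'' means larger than an absolute constant.

\begin{theorem}\label{T-main}
For all large $\rho$ and all $0<\delta\le1/20$,
$$
\delta^{-c\rho^{1/3}}\le W(\rho,\delta)\le\delta^{-C\sqrt\rho\,\log\rho}.
$$
The lower bound is achieved by programs that also satisfy $(H_0^*)$, $(H_1)$ and the ES-$1$ condition.
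\end{theorem}

The theorem follows by substituting Propositions \ref{P-low} and \ref{P-up} into Proposition \ref{P-eq} and adjusting the constants. The last of these reduces the problem, in both directions, to one about matrices.

\begin{definition}
A {\em ladder} of length $M$ and margin $\delta$ is a skew-symmetric $M\times M$ matrix $f$ with $\delta\le f_{ij}\le1$ for all $i<j$. Let $T(D,\delta)$ be the greatest length of a ladder of margin $\delta$ and rank at most $D$.
\end{definition}

Ladders are a finite form of the pattern in Grothendieck's double limit criterion \cite{G52}. Their rows are $\delta$-separated in the maximum norm, so comparing volumes gives $T(D,\delta)\le(1+2/\delta)^D$. Hilbert's inequality, used as in \cite{KP70}, gives $\log T(D,\delta)\le C\sqrt D/\delta$. For a fixed margin, the problem is that of the approximate rank of the triangular sign matrix. The bounds in Alon et al.\ \cite{ALSV13} amount to $cD^{1/3}\le\log T(D,1/2)\le C\sqrt D$, which has the same gap as Theorem \ref{T-main}. What is new in Propositions \ref{P-low} and \ref{P-up} is that, up to one logarithm, these two orders govern the exponent as $\delta\to0$.

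\begin{proposition}\label{P-eq}
For $\rho\ge1$ and $0<\delta\le1/4$,
$$
\lfloor T(\rho-1,4\delta)/2\rfloor\le W(\rho,\delta)\le T(2\rho+4,\delta/2).
$$
The programs giving the left inequality satisfy $(H_0^*)$, $(H_1)$ and the ES-$1$ condition.
\end{proposition}
\begin{proof}
Write $L_\ve(x,y)=\ip{c(\ve)}{x}+\ip{y}{b(\ve)-A(\ve)x}$. For $x=x(\ve')$ and $y=y(\ve)$ we have $L_{\ve'}(x,y)=F^*(\ve')$ and $L_\ve(x,y)\le F^*(\ve)$. Therefore
\begin{equation}\label{cross}
F^*(\ve')-F^*(\ve)\le(\ve'-\ve)\,\ell(x(\ve'),y(\ve)).
\end{equation}
Let $\ve_1<\dots<\ve_M$ and $\ve_1'<\dots<\ve_M'$ be interlacing sequences with $F^*(\ve_i)\le a$ and $F^*(\ve_j')\ge a+\delta$. The matrix $g_{ij}=\ve_i\,\ell(x(\ve_j'),y(\ve_i))$ has rank at most $\rho+2$ and entries in $[-1,1]$. By \eqref{cross}, $(\ve_j'/\ve_i-1)g_{ij}\ge\delta$. Thus $g_{ij}>0$ for $j>i$ and $g_{ij}\le-\delta$ for $j<i$. It follows that $(g-g^T)/2$ is a ladder of margin $\delta/2$, which proves the right inequality.

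Conversely, let $f$ be a ladder of length $2M$, margin $4\delta$ and rank at most $\rho-1$. Let $i$ range over $1,3,\dots,2M-1$ and $j$ over $0,2,\dots,2M$, and put $f_{i0}:=1$. Fix $0<\tau\le4^{-M}$, put $\ve_k=2^k\tau$, and consider
\begin{equation}\label{ex}
\begin{array}{rl}
\max & z\\
\hbox{s.t.} & z+\sigma_i-(\ve/\ve_i-1)\sum_jf_{ij}x_j=2\quad\forall\,i,\\[2pt]
& z+\sigma_0=3,\qquad\sum_jx_j=1,\qquad z,x,\sigma\ge0.
\end{array}
\end{equation}
Here $\rank A^{(1)}\le\rho$. The feasible sets are nonempty (take $x_0=1$) and uniformly bounded for $\ve\le1$, and $(H_1)$ holds. At $\ve=0$, taking $z=1/2$ and $x$ uniform gives a strictly positive feasible point. Together with $(H_1)$, this implies ES-1.

The $i$-th constraint shows that $F^*(\ve_i)\le2$. For even $j\ge2$, the choice $x_j=1$ shows that $F^*(\ve_j)\ge2+2\delta$, because $(2^{j-i}-1)f_{ij}\ge2\delta$ for all odd $i$.

Let $y_i,y_0,w$ be optimal multipliers of the three groups of equations. They satisfy $y_i,y_0\ge0$, $y_0+\sum_iy_i\ge1$ and, from the column of $x_0$, $w\ge\sum_iy_i(\ve/\ve_i-1)$. Hence
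$$
3\ge F^*(\ve)=2\sum_iy_i+3y_0+w\ge1+\ve\sum_iy_i/\ve_i .
$$
Since $\ell(x,y)=\sum_{i,j}y_if_{ij}x_j/\ve_i$, inequality \eqref{HL} holds with $\Lambda=2$. Halving the objective gives $\Lambda=1$ and $\osc(F^*,\delta)\ge M$.
\end{proof}

The same example shows that the factor $\ve$ in \eqref{HL}, which reflects the order of the ES-1 condition, cannot be replaced by $\ve^2$ or by anything else of smaller order than $\ve$.

\begin{corollary}
Let $\varphi(\ve)>0$ tend to zero as $\ve\downarrow0$. For every $M$ there is a program with $\rank A^{(1)}\le2$ and $\osc(F^*,1)\ge M$ that has optimal solutions satisfying $\ve\varphi(\ve)|\ell(x(\ve'),y(\ve))|\le1$ for all $\ve,\ve'\in(0,1]$.
\end{corollary}
\begin{proof}
Use \eqref{ex} with $f_{ij}=(j-i)/(2M)$ for $j\ge1$ and with objective $4Mz$. The oscillations have amplitude one, and $\ve|\ell|\le8M$. For $\ve\ge\ve_{2M}$ the value $z=3$ is feasible, so we may take all $y_i=0$, and then $\ell=0$. Choose $\tau$ so small that $8M\varphi\le1$ on $(0,\ve_{2M}]$.
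\end{proof}

We next construct long ladders. The first paragraph of the proof is the known construction for a fixed margin. The second iterates it any number of times while adding only two to the rank.

\begin{proposition}\label{P-low}
For all large $D$ and all $0<\delta\le1/5$, we have $T(D,\delta)\ge\delta^{-cD^{1/3}}$.
\end{proposition}
\begin{proof}
Order $\{0,1\}^k$ lexicographically, and take orthonormal vectors $e_w$ indexed by binary words. Put
$$
u_\alpha=\sum_{l=1}^ke_{\alpha_1\dots\alpha_l},\qquad
v_\beta=\sum_{l=1}^k(2\beta_l-1)\,e_{\beta_1\dots\beta_{l-1}(1-\beta_l)}.
$$
These vectors have squared length $k$, and $\ip{u_\alpha}{v_\beta}=\sgn(\beta-\alpha)$. By the Johnson--Lindenstrauss lemma \cite{JL84}, any $P$ unit vectors can be mapped to dimension $O(\eta^{-2}\log P)$ with all inner products changed by at most $\eta$. With $\eta=1/(3k)$ we obtain a matrix $G$ of rank $O(k^3)$ whose entries are within $1/3$ of $\sgn(\beta-\alpha)$. Then $g=\frac38(G-G^T)$ is a ladder of length $2^k$ and margin $1/2$. Choose $k\ge cD^{1/3}$ so that $\rank g\le D-2$.

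Let $\vartheta=1/20$. For words $a=(a_0,\dots,a_{s-1})$ and $b=(b_0,\dots,b_{s-1})$ over the index set of $g$, ordered lexicographically, define
$$
f(a,b)=\sum_{l,l'}\vartheta^{l+l'}g(a_l,b_{l'})+\xi(a)-\xi(b),\qquad
\xi(a)=\sum_{l<l'}\vartheta^{l+l'}g(a_l,a_{l'}).
$$
The first sum has the form $EgE^T$, so $f$ is skew-symmetric of rank at most $D$. A pair $l<l'$ contributes $\vartheta^{l+l'}$ times
$$
g(a_l,b_{l'})+g(a_{l'},b_l)+g(a_l,a_{l'})-g(b_l,b_{l'}).
$$
This vanishes if $a_l=b_l$, and so does the diagonal term $g(a_l,b_l)$. Hence, if $a<b$ first differ in position $t$,
$$
|f(a,b)-\vartheta^{2t}g(a_t,b_t)|\le2\vartheta^{2t}\big((1-\vartheta)^{-2}-1\big)<\vartheta^{2t}/4 .
$$
Thus $\frac45f$ is a ladder of length $2^{ks}$ and margin $400^{1-s}/5$. Take the largest $s\ge1$ for which this margin is at least $\delta$. Then $\delta>2000^{-s}$, and so $2^{ks}\ge\delta^{-ck}$.
\end{proof}

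For the upper bound, write $\|\cdot\|_{(q)}$ for the $\ell_q$ norm of the singular values of a matrix. We use two classical facts. The first is Hilbert's inequality: for $u,w\in L^2(\R)$,
\begin{equation}\label{hilbert}
\Big|\lim_{\eta\downarrow0}\iint_{|t-s|>\eta}\frac{u(s)w(t)}{t-s}\,ds\,dt\Big|\le\pi\|u\|_{L^2}\|w\|_{L^2}.
\end{equation}
The second is Matsaev's theorem on triangular truncation \cite[Chapter III]{GK70}: if $U$ is a square matrix of any size and $V_{ij}=\sgn(j-i)U_{ij}$, then
\begin{equation}\label{matsaev}
\|V\|_{(q)}\le Cq\,\|U\|_{(q)}\qquad(2\le q<\infty).
\end{equation}

\begin{proposition}\label{P-up}
For all $D\ge2$ and $0<\delta\le1$, we have $T(D,\delta)\le(e^3/\delta)^{C\sqrt D\log D}$.
\end{proposition}
\begin{proof}
Let $p\ge5$ be an integer, and let $f$ be a ladder of margin $\delta$, rank at most $D$ and length $M\ge(e^3/\delta)^p$. It suffices to show that $p\le C\sqrt D\log D$. We weight the indices by an extremal distribution and then estimate the trace norm of the weighted ladder from both sides.

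\smallskip
{\it Step 1: the weights.} Put $h_{ij}=|f_{ij}|$ for $i\ne j$ and $h_{ii}=\delta$. For a probability vector $\nu$, let
$$
Q(\nu)=\nu^Th\nu\in[\delta,1],\qquad {\cal H}(\nu)=-\sum_i\nu_i\log\nu_i .
$$
Fix a minimizer $\nu$ of $\log Q-{\cal H}/p$, and write $Q=Q(\nu)$. All $\nu_i$ are positive, because $t\log t$ has slope $-\infty$ at zero. Comparison with the uniform distribution gives
$$
\log\delta-{\cal H}(\nu)/p\le-(\log M)/p\le\log\delta-3,
$$
so ${\cal H}(\nu)\ge3p$. By the first-order condition, $2(h\nu)_i/Q+(\log\nu_i)/p$ does not depend on $i$. Its $\nu$-average is $2-{\cal H}(\nu)/p\le-1$. Consequently
\begin{equation}\label{atoms}
\nu_i\le e^{-p}\qquad\forall\,i.
\end{equation}
Define $Z_{ij}=\sqrt{\nu_i\nu_j}\,f_{ij}/Q$ and $S_{ij}=|Z_{ij}|$. Then $Z$ is skew-symmetric of rank at most $D$, $S$ is symmetric with zero diagonal, and $S+Z$ is strictly upper triangular.

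\smallskip
{\it Step 2: $\|Z\|_{(1)}\ge p/(8\pi)$.} Split $[0,1)$ into consecutive intervals of lengths $\nu_1,\dots,\nu_M$, and let $i(s)$ be the index of the one containing $s$. The kernel $\zeta(s,t)=f_{i(s)i(t)}/Q$ has the same nonzero singular values as $Z$, and $(t-s)\zeta(s,t)\ge0$.

Fix an integer $0\le l\le p$, and let $I$ run over the $2^l$ dyadic intervals of length $2^{-l}$. Let $\nu^I$ be the distribution of $i(s)$ for $s$ uniform on $I$. The average of ${\cal H}(\nu^I)$ is a conditional entropy and is at least ${\cal H}(\nu)-l\log2$. By the minimality of $\nu$ and Jensen's inequality, the average of $Q(\nu^I)$ is at least $2^{-l/p}Q\ge Q/2$. By \eqref{atoms}, the diagonal of $h$ contributes at most $\delta(2/e)^p\le Q/4$ to each $Q(\nu^I)$. Therefore
$$
2^l\sum_I\iint_{I\times I}|\zeta|\ge\frac14 .
$$
The sum of $2^l$ over the levels at which $s$ and $t$ share an interval is at most $2/|t-s|$. Summing over $l$ gives
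$$
\frac p4\le2\iint\frac{\zeta(s,t)}{t-s}\,ds\,dt\le2\pi\|Z\|_{(1)} .
$$
The last inequality follows from monotone convergence and \eqref{hilbert}, applied to each term of the singular value decomposition of $\zeta$.

\smallskip
{\it Step 3: all eigenvalues of $S$ are at least $-1/p$.} Let $\tilde S=S+{\rm diag}(\delta\nu_i/Q)$ and $u=(\sqrt{\nu_i})$, so that $u^T\tilde Su=1$. For $z\perp u$, the second-order condition in the direction $(\sqrt{\nu_i}z_i)$ reads
$$
2z^T\tilde Sz-4b^2+\|z\|^2/p\ge0,\qquad\hbox{where } b=z^T\tilde Su .
$$
Hence, for every real $a$,
$$
(z+au)^T\tilde S(z+au)\ge2b^2+2ab+a^2-\frac{\|z\|^2}{2p}\ge-\frac{\|z+au\|^2}{2p}.
$$
The claim follows, since $\delta\nu_i/Q\le e^{-p}\le1/(2p)$.

\smallskip
{\it Step 4: $p\|Z\|_{(1)}\le CD\log^2D$.} Let $\bar S=pS/2$ and $\bar Z=pZ/2$. The eigenvalues $\lambda_j$ of $\bar S$ are at least $-1/2$ and sum to zero. Put
$$
\Sigma=\sum_j\min\{\lambda_j^2,|\lambda_j|\}.
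$$
Then $\|\bar Z\|_{(2)}^2=\sum_j\lambda_j^2\le\Sigma+\Sigma^2\le(\Sigma+1/2)^2$. The matrix $B={\rm Id}+\bar S$ is positive definite, and $Z'=B^{-1/2}\bar ZB^{-1/2}$ has rank at most $D$ and operator norm at most $2\Sigma+1$. Triangularity gives $1=\det(B+\bar Z)=\det B\,\det({\rm Id}+Z')$. Since $\lambda-\log(1+\lambda)\ge\frac14\min\{\lambda^2,|\lambda|\}$ for $\lambda>-1$, we obtain
$$
\frac\Sigma4\le\sum_j\big(\lambda_j-\log(1+\lambda_j)\big)=\log\det({\rm Id}+Z')\le D\log(2\Sigma+2).
$$
Thus $\Sigma\le CD\log D$.

Let $U$ be the partial isometry in the polar decomposition of $\bar Z$, which has rank at most $D$, and let $V_{ij}=\sgn(j-i)U_{ij}$. Then $\|V\|_{(2)}\le\sqrt D$. By \eqref{matsaev} with $q=2+\log D$, the operator norm of $V$ is at most $C\log D$. Let $v_j$ be the diagonal entries of $V$ in an orthonormal eigenbasis of $\bar S$. Treating the terms with $|\lambda_j|\le1$ by the Cauchy--Schwarz inequality and the others by the operator norm, we find
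$$
\|\bar Z\|_{(1)}=\sum_{i,j}U_{ij}\bar Z_{ij}=\sum_{i,j}V_{ij}\bar S_{ij}=\sum_j\lambda_jv_j
\le\sqrt{\Sigma D}+C\Sigma\log D\le CD\log^2D .
$$
Steps 2 and 4 together give $p^2\le CD\log^2D$.
\end{proof}

\section{Application to constrained Markov Decision Processes}

Consider an MDP with $N$ states, finite action sets, transition probabilities $p_{iaj}$ and a strictly positive initial distribution $\gamma$. Each state-action pair has a payoff vector $(r_{ia},d^1_{ia},\dots,d^K_{ia})\in[0,1]^{K+1}$. Payoffs are discounted by a factor $\alpha$ and normalized by $1-\alpha$. The controller maximizes the expected payoff $r$, subject to the expected payoff $d^k$ being at least $\beta_k$ for each $k$. With $\ve=(1-\alpha)/\alpha$, the optimal value $G(\ve)$ is that of the program (see \cite{A99})
\begin{equation}\label{occ}
\begin{array}{rl}
\max & \sum_{i,a}r_{ia}x_{ia}\\[2pt]
\hbox{s.t.} & (1+\ve)\sum_ax_{ja}-\sum_{i,a}p_{iaj}x_{ia}=\ve\gamma_j\quad\forall\,j,\\[2pt]
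& \sum_{i,a}d^k_{ia}x_{ia}\ge\beta_k\quad\forall\,k,\qquad x\ge0 .
\end{array}
\end{equation}
Its feasible points are probability vectors. Writing $v_j/\ve$ for the multipliers of the equations, we obtain the dual
\begin{equation}\label{val}
\begin{array}{rl}
\min & \sum_j\gamma_jv_j-\sum_k\beta_k\mu_k\\[2pt]
\hbox{s.t.} & (1+\ve)v_i-\sum_jp_{iaj}v_j-\ve\sum_kd^k_{ia}\mu_k-\sigma_{ia}=\ve r_{ia}\quad\forall\,(i,a),\\[2pt]
& v,\mu,\sigma\ge0 .
\end{array}
\end{equation}
This is the discounted program of \cite{AFGS16} with one more column for each constraint. For fixed $\mu$, the best $v$ is the value vector of the unconstrained MDP with reward $r+\sum_k\mu_kd^k$.

\medskip
\noindent{\bf Assumption $(S_\kappa)$:} {\it For every $\ve\in(0,1]$, some policy satisfies all $K$ constraints with slack at least $\kappa$, where $0<\kappa\le1$.}

\medskip
We call $\kappa$ the Slater margin. Evaluating the Lagrangian at such a policy gives $\kappa\|\mu\|_1\le G(\ve)\le1$ for optimal $\mu$. Hence every optimal solution of \eqref{val} satisfies
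\begin{equation}\label{vb}
\|\mu\|_1\le1/\kappa,\qquad0\le v_j\le1+1/\kappa .
\end{equation}

Under $(S_\kappa)$, the theorem of \cite{AFGS16} applies to \eqref{val}. Indeed, \eqref{vb} gives $(H_0^*)$, and the slack columns give $(H_1)$. For ES-1, note that $J_0$ contains all coordinates of $v$ and $\mu$. Take a point $(v^0,\mu^0,\sigma^0)$ that is feasible at $\ve=0$ and has support $J_0$, and add a large constant to $v^0$. Then put $v^1=0$, $\mu^1=0$ and $\sigma^1_{ia}=v^0_i-\sum_kd^k_{ia}\mu^0_k-r_{ia}>0$.

The next result turns ladders into MDPs. In one state, actions become useful as the horizon $1/\ve$ grows. In another, actions expire. The constraints force the controller to match an action of the first kind with one of the second.

\begin{proposition}\label{P-real}
Let $K\ge1$ and $0<\delta\le1$. Suppose that $x_i\in[-1,1]$ and $y_i,s_i\in[-1,1]^K$, $i=1,\dots,M$, are such that
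\begin{equation}\label{phi}
\phi(i,j):=x_j-x_i+\ip{s_i}{y_j-y_i}
\end{equation}
is at least $\delta$ for $j>i$ and at most $0$ for $j<i$. Then there is an MDP with $K+4$ states, $K$ constraints and at most $M+1$ actions per state that satisfies $(S_{1/6})$ and
$$
\osc\big(G,\delta/(144K^2)\big)\ge M-1 .
$$
\end{proposition}
\begin{proof}
Put $\eta=\delta/(144K^2)$, $z=(1,\frac12\one)\in\R^{K+1}$ and
$$
\mu^i=\frac{\one+s_i}{4K},\qquad
u_j=\frac{\big(x_j-\ip{\one}{y_j}+K+1,\ 4K(y_j+\one)\big)}{24K^2}.
$$
The vectors $\mu^i$ and $u_j$ are nonnegative and have $\ell_1$ norm at most $1/2$. Moreover,
\begin{equation}\label{sep}
\ip{(1,\mu^i)}{u_j-u_i}=\frac{\phi(i,j)}{24K^2},
\end{equation}
which is at least $6\eta$ for $j>i$ and at most $0$ for $j\le i$.

The MDP has absorbing states $o_0,\dots,o_K$, whose payoff vectors are the unit vectors of $\R^{K+1}$, and an absorbing state $o$ with zero payoff. Put $a_j=\eta^{3-4j}$ and $b_j=\eta^{1-4j}$ for $j=1,\dots,M$. The two remaining states are as follows.
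\begin{itemize}
\item In state 1, action $j$ pays zero and leaves the state with probability $1/a_j$. On leaving, the process enters $o_0,\dots,o_K$ with the probabilities listed in $u_j$, and enters $o$ otherwise.
\item In state 2, action $j$ pays $z-u_j$, moves to $o$ with probability $1/b_j$, and otherwise stays. An extra action pays $(0,\one)$ and always stays.
\end{itemize}
Let $\gamma$ give mass $1/3$ to each of states 1 and 2, and mass $\gamma'=1/(3K+6)$ to each absorbing state. Let $\beta_k=1/6+\gamma'$. The extra action shows that $(S_{1/6})$ holds. By \eqref{val},
$$
3(G(\ve)-\gamma')=\min_{\mu\ge0}\Psi(\ve,\mu),\qquad\Psi(\ve,\mu)=v_1+v_2-\|\mu\|_1/2,
$$
where, with $\bar\mu=(1,\mu)$,
$$
v_1=\max_j\frac{\ip{\bar\mu}{u_j}}{1+\ve a_j},\qquad
v_2=\max\Big\{\|\mu\|_1,\ \max_j\frac{\ve b_j\ip{\bar\mu}{z-u_j}}{1+\ve b_j}\Big\}.
$$

First let $\ve=\eta^{4i-2}$. Action $i$ in both states gives $\Psi\ge1-\eta(1+\|\mu\|_1/2)$, and the extra action gives $\Psi\ge\|\mu\|_1/2$. So $\Psi\ge1-2\eta$ for every $\mu\ge0$.

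Next let $\ve=\eta^{4i}$ with $i<M$, and take $\mu=\mu^i$. The terms of $v_1$ with $j>i$ are at most $\eta$, so \eqref{sep} gives $v_1\le\ip{\bar\mu}{u_i}+\eta$. In $v_2$, the extra action and the terms with $j\le i$ give at most $1/2$, whereas $\ip{\bar\mu}{z-u_j}\ge1/2$ for all $j$. Hence
$$
v_2\le\max_{j>i}\ip{\bar\mu}{z-u_j}\le\ip{\bar\mu}{z-u_i}-6\eta ,
$$
and $\Psi\le1-5\eta$. Thus $G$ makes $M-1$ oscillations of amplitude $\eta$.
\end{proof}

\begin{theorem}\label{T-mdp}
{\rm(i)} Let $N\ge2$ and $0<\delta\le1/2$. Every MDP with $N$ states that satisfies $(S_\kappa)$, with any number of actions and constraints, has
$$
\osc(G,\delta)\le(\kappa\delta)^{-C\sqrt N\log N}.
$$
{\rm(ii)} For all large $N$ and all $0<\delta\le N^{-5}$, there is an MDP with $N$ states and $N-4$ constraints that satisfies $(S_{1/6})$ and
$$
\osc(G,\delta)\ge\delta^{-cN^{1/3}}.
$$
\end{theorem}
\begin{proof}
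(i) After slack variables are added, \eqref{occ} has the form \eqref{lp} with $\rank A^{(1)}=N$ and
$$
\ve\,\ell(x,y(\ve))=\sum_jv_j(\ve)\Big(\gamma_j-\sum_ax_{ja}\Big).
$$
By \eqref{vb}, $(H_\Lambda)$ holds with $\Lambda=2/\kappa$. Proposition \ref{P-eq} gives $\osc(G,\delta)\le T(2N+4,\kappa\delta/4)$, and Proposition \ref{P-up} applies.

(ii) Let $K=N-4$. By Proposition \ref{P-low}, there is a ladder $f$ of margin $\sqrt\delta$, rank at most $K$ and length at least $\delta^{-cN^{1/3}}$. Among its columns, choose a basis of the column space of maximal volume. By Cramer's rule, every column is a combination of these with coefficients in $[-1,1]$. Thus $f_{ij}=\ip{s_i}{y_j}$ with $s_i,y_j\in[-1,1]^K$. Since $f_{ii}=0$, taking $x_i=0$ gives $\phi=f$ in \eqref{phi}. For large $N$ we have $\sqrt\delta/(144K^2)\ge\delta$, so Proposition \ref{P-real} completes the proof.
\end{proof}

A uniform bound on total variation would give $O(1/\delta)$ oscillations. We finish by showing that a single constraint rules this out. The substitution in the proof, like the one in Proposition \ref{P-low}, follows the multiplication law of the Heisenberg group. The resulting configuration is a discrete relative of the vertical curves of dimension greater than two found by Antonelli and Young \cite{AY24}.

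\begin{theorem}\label{T-five}
For every $n\ge1$ there is an MDP with five states, one constraint and at most $122^n+1$ actions per state that satisfies $(S_{1/6})$ and
$$
\osc\big(G,100^{-n}/144\big)\ge122^n-1 .
$$
In particular, the total variation of $G$ is at least $(1.22^n-1)/144$.
\end{theorem}
\begin{proof}
We construct $122^n$ real triples $(x_i,y_i,s_i)$ with $|y_i|,|s_i|\le1/18$ such that, with $\delta=100^{-n}$ and $\phi$ as in \eqref{phi},
\begin{equation}\label{ind}
\delta\le\sgn(j-i)\,\phi(i,j)\le1-\delta\qquad\forall\,i\ne j.
\end{equation}
Then $|x_j-x_i|<2$, so a translation places all $x_i$ in $[-1,1]$, and Proposition \ref{P-real} with $K=1$ gives the theorem. We argue by induction, starting from a single zero triple for $n=0$.

For $a=1,\dots,122$, let $(Y_a,S_a)$ run cyclically through
$$
(-\tfrac12,\tfrac12),\quad(\tfrac12,\tfrac12),\quad(\tfrac12,-\tfrac12),\quad(-\tfrac12,-\tfrac12).
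$$
Put $X_1=0$, $X_{a+1}=X_a+\frac{19}{18}-S_a(Y_{a+1}-Y_a)$ and $\Phi(a,b)=X_b-X_a+S_a(Y_b-Y_a)$. If $k=|b-a|\ge1$, then
$$
\sgn(b-a)\,\Phi(a,b)=\tfrac{19}{18}k-w,\qquad
w=\sum_{t=\min(a,b)}^{\max(a,b)-1}(S_t-S_a)(Y_{t+1}-Y_t).
$$
The sum $w$ counts the steps at which $Y$ rises if $S_a=-1/2$, and those at which $Y$ falls if $S_a=1/2$. Each kind occurs once in four steps, and $w=0$ when $k=1$. Hence $(k-3)/4\le w\le k-1$.

Given triples satisfying \eqref{ind}, form the triples
$$
(X_a+x_i-S_ay_i,\ Y_a+y_i,\ S_a+s_i),
$$
ordered lexicographically in $(a,i)$. For the pair $(a,i),(b,j)$, expression \eqref{phi} equals
$$
\Phi(a,b)+\phi(i,j)+(S_a-S_b)y_j+s_i(Y_b-Y_a).
$$
If $a=b$, this is $\phi(i,j)$. Otherwise the last two terms have total absolute value at most $\min\{k,2\}/18$. After multiplication by $\sgn(b-a)$, the expression is therefore at least
$$
\tfrac{19}{18}k-(k-1)-(1-\delta)-\tfrac1{18}k=\delta
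$$
and, since $k\le121$, at most
$$
\tfrac{19}{18}k-\tfrac14(k-3)+(1-\delta)+\tfrac19=\tfrac1{36}(29k+67)-\delta<100-\delta .
$$
Divide the first coordinate of each triple by $100$ and the other two by $10$. This gives \eqref{ind} with $\delta/100$ in place of $\delta$. The last two coordinates are again bounded by $(\frac12+\frac1{18})/10=\frac1{18}$, which completes the induction.
\end{proof}

\end{document}
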